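# On the Exact Rate of Strong Approximation of Local Time for Scalar Diffusions with a Spectral Gap and Reversible Continuous-Time Markov Chains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to universal constants, how closely the local time of a finite, irreducible, reversible continuous-time Markov chain can be coupled with the Brownian motion in its central limit theorem. Uniformly in space and over times up to $T\ge t_{\rm cov}$, the smallest possible mean error is of order $t_{\rm cov}+t_{\rm hit}\log(T/t_{\rm hit})$. The result extends to irreducible symmetric Markov processes on compact spaces whose local time and free field are continuous, and gives the Komlós–Major–Tusnády rate $\log T$ in the supremum norm. For a stationary ergodic diffusion on the line, this rate is attained on compact intervals if and only if there is a spectral gap, and it cannot be improved.

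*Mathematics Subject Classification:* 60F17, 60J55, 60J60, 60J27, 62G07.
*Keywords and Phrases:* Local time, strong approximation, Gaussian free field, cover time, density estimation.

## 1 Introduction

The subject of this paper is the distance between the local time of an ergodic Markov process and its Gaussian limit. Let $L_t(x)$ be the local time relative to the invariant probability measure, so that $L_t(x)/t\to1$. Let $\Gamma$ be the function-valued Brownian motion that appears in the central limit theorem for $L_t-t$. We ask how small

$$\Delta_T=\sup_{t\le T}\,\sup_x\,|L_t(x)-t-\Gamma_t(x)|$$

can be made by constructing both processes on one probability space.

For every finite, irreducible, reversible chain in continuous time, with cover time $t_{\rm cov}$ and maximal hitting time $t_{\rm hit}$, we prove that

$$\inf_{\text{couplings}}\mathrm E\,\Delta_T\ \asymp\ t_{\rm cov}+t_{\rm hit}\log\frac{T}{t_{\rm hit}},\qquad T\ge t_{\rm cov},$$

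with universal constants (see theorem 7.2). This is a special case of theorem 6.1, which treats irreducible symmetric processes on compact spaces with continuous local time and continuous free field, and which includes an exponential tail bound. For a stationary ergodic diffusion on the line, with $x$ restricted to a compact interval, we prove that $\Delta_T=O(\log T)$ can be achieved almost surely exactly when the diffusion has a spectral gap (see theorem 6.3). In that case the empirical density and the kernel estimators are within $O(t^{-1}\log t)$ of Gaussian processes, uniformly on compact intervals and in the bandwidth (see theorem 7.1).

Our starting point is Van Zanten (1999), who proved uniform convergence on compact intervals for the local time of an ergodic diffusion and deduced uniform consistency of density estimators. Van der Vaart and Van Zanten (2005) found the necessary and sufficient condition for the uniform central limit theorem, and Aeckerle-Willems and Strauch (2018) obtained concentration inequalities in the supremum norm. These results do not measure the distance to the Gaussian limit.

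The benchmark for that question is the theorem of Komlós, Major and Tusnády (1975, 1976), abbreviated KMT. It gives the optimal error $\log n$ for sums of i.i.d. real variables with an exponential moment. For the sequential empirical process the bound of the same authors is $\log^2n$, and in the multivariate theorem of Zaitsev (1998) the constants grow with the dimension. Merlevède and Rio (2015) reached $\log n$ for a single bounded function of a geometrically ergodic chain, and Pengel and Bierkens (2021) treat finitely many additive functionals in continuous time. For whole fields, Csáki, Csörgő, Földes and Révész (1989) approximate Brownian local time, and Dedecker, Merlevède and Rio (2013) the empirical process of a stationary sequence, in both cases with an error that is a power of the time. The relation between cover times and the free field is due to Ding, Lee and Peres (2012).

Our proof combines the dyadic scheme of KMT with the Ray–Knight theorem of Eisenbaum, Kaspi, Marcus, Rosen and Shi (2000). The latter turns a block of local time into the square of a Gaussian field, at the price of adding the square of an independent free field. Paying this price separately for each block would produce a polynomial error. The main new idea is to recover the added fields and use them again. Each time two blocks are merged, we extract one Haar coefficient of the Brownian motion and release one independent free field, while conserving the sum of squares exactly. Logarithmically many auxiliary fields then suffice. Both reversibility and continuous time are essential to this argument.

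Section 2 fixes the setting. Section 3 contains the coupling used in a single merger, and section 4 the dyadic construction, which works at inverse local times. In section 5 we return to real time. The main theorems are proved in section 6 and applied in section 7.

## 2 Setup and preliminaries

Consider first the equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1}$$

with $b$ and $\sigma>0$ continuous. We assume that $\sigma^{-2}(x)\exp(2\int_0^xb/\sigma^2)$ is integrable and normalize it to a probability density $\pi$, with law $\mu$ and distribution function $F$. We also assume that the scale function $s(x)=\int_0^x2/(\sigma^2\pi)$ maps $\mathbb R$ onto $\mathbb R$. Then $X$ is ergodic with invariant law $\mu$, and has a jointly continuous local time satisfying

$$\int_0^tf(X_u)\,du=\int fL_t\,d\mu.\tag{2}$$

The empirical density is $\pi_t=\pi L_t/t$. By the criterion of Muckenhoupt (1972), $X$ has a spectral gap if and only if

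$$\sup_x|s(x)|F(x)(1-F(x))<\infty.\tag{3}$$

More generally, let $X$ be a recurrent right Markov process, symmetric with respect to a probability measure $\mu$. Let $S$ be a compact metrizable subset of the state space with at least two points, and fix $o\in S$. Write $T_x$ for the hitting time of $x$ and $\|\cdot\|$ for the supremum norm on $S$. Throughout the paper we assume:

**(A1)** $X$ has local times $L_t(x)$ that satisfy (2) and are jointly continuous.

**(A2)** For each finite $V\subset S$, the time change of $X$ by $\sum_{x\in V}L(x)$ is an irreducible chain on $V$ with symmetric jump rates.

**(A3)** The *free field* $\varphi$, the centered Gaussian process on $S$ with covariance $G(x,y)=\mathrm E_xL_{T_o}(y)$, is continuous.

Condition (A2) expresses symmetry and irreducibility. For the equivalence between continuity of local times and of the associated Gaussian processes, see Marcus and Rosen (2006), chapter 9. We speak of the *compact case* if $S$ is the whole state space. This includes all finite irreducible reversible chains, and (1) with reflection at the ends of a compact interval. The diffusion on the line satisfies (A1)–(A3) with $S=[-A,A]$ and $o=0$, and its free field is a two-sided Brownian motion evaluated at $s(x)$.

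Put

$$M=\mathrm E\|\varphi\|,\qquad R=\max_{x\in S}G(x,x).$$

We denote by $\Gamma$ a Brownian motion in $C(S)$ with $\Gamma_1\overset d=\sqrt2(\varphi-\int\varphi\,d\mu)$. For (1) this means

$$\mathrm E\,\Gamma_t(x)\Gamma_u(y)=2(t\wedge u)\int(1_{[x,\infty)}-F)(1_{[y,\infty)}-F)\,ds,$$

which is finite under (3).

Let $\tau(u)=\inf\{t:L_t(o)>u\}$ and $Y(u)=L_{\tau(u)}$. Under $\mathrm P_o$ these are nondecreasing processes with stationary independent increments. The Ray–Knight theorem of Eisenbaum et al. (2000), applied to the chains in (A2), states that

$$Y(u)+\tfrac12\varphi^2\ \overset d=\ \tfrac12\big(\sqrt{2u}+\varphi\big)^2,\tag{4}$$

where $\varphi$ is independent of $Y$ and functions are multiplied pointwise. So $Y(u)$ has mean $u$ and covariance $2uG$, and

$$\mathrm P_o(\|Y(u)\|>y)\le\mathrm P(2u+\|\varphi\|^2>y).\tag{5}$$

For $x\in S\setminus\{o\}$ we have $\mathrm P_o(T_x<\tau(R))=1-e^{-R/G(x,x)}\ge\frac12$. The strong Markov property and (5) therefore give

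$$\mathrm P_x(\|L_{T_o}\|>y)\le2\,\mathrm P(2R+\|\varphi\|^2>y).\tag{6}$$

We use the scalar KMT theorem in the following form. A subordinator $N$ with an exponential moment can be coupled, for each $T$, with a centered Brownian motion $\eta$ of the same variance so that

$$\mathrm P\Big(\sup_{t\le T}|N(t)-\mathrm EN(t)-\eta(t)|>C(\log(2+T)+z)\Big)\le e^{-z},\qquad z\ge1.\tag{7}$$

Here $C$ depends only on the law of $N(1)$. Monotonicity extends the usual statement from integer to real times.

**Conventions.** Constants $C,c$ may change from line to line. They are universal, or depend only on constants in the hypotheses, unless we say otherwise. Couplings are constructed on extensions of the probability space, and every sampling from a conditional law uses new independent randomness.

Given an integer $J\ge0$, put

$$U=2^JR,\qquad w=M^2+R(J+z),\qquad z\ge1.$$

An event holds *with high probability* (w.h.p.) if it fails with probability at most $Ce^{-z}$. We write $Z\preceq w$ if, for some $C$, we have $\mathrm P(Z>Cw)\le Ce^{-z}$ for all $z\ge1$ such that $Cw\le U$. Replacing $z$ by $z+J$ at most doubles $w$, so we may freely take union bounds over $C2^J$ events.

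The *dyadic intervals* are $[0,U]$ and the intervals obtained from it by repeated halving, down to length $R$. The halves of $I$ are $I'$ and $I''$. We write $\mathcal I(t)$ for the nested family of dyadic intervals that contain $t$ in their interior.

Two Gaussian estimates will be needed (see Ledoux and Talagrand (1991), chapter 3). If $\varphi_1,\dots,\varphi_m$ are independent free fields, Chevet's inequality and Gaussian concentration give

$$\mathrm P\Big(\Big\|\sum_{i\le m}\varphi_i^2\Big\|>C\big(M^2+R(m+z)\big)\Big)\le e^{-z}.\tag{8}$$

Call a centered Brownian motion $B$ in $C(S)$ *admissible* if $\mathrm E\|B(1)\|\le CM$ and $\operatorname{Var}B(1,x)\le CR$ for all $x$. By Gaussian concentration and Lévy's inequality, for each fixed $h\ge R$ we then have w.h.p.

$$\|B(t)-B(u)\|\le C\sqrt{hw}\qquad\text{for all }t,u\le CU\text{ with }|t-u|\le h.\tag{9}$$

## 3 A coupling lemma for the free field

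In this section $S$ is finite. For a pair $e=\{x,y\}$, oriented arbitrarily, let $c_e$ be the jump rate in (A2) with $V=S$, and put $\nabla_ef=f(x)-f(y)$. Let $\mathcal H$ be the space of functions on $S$ that vanish at $o$, with inner product

$$\mathcal E(f,g)=\sum_ec_e\nabla_ef\,\nabla_eg.$$

Then $\varphi$ is the standard Gaussian vector of $\mathcal H$. For $f\in\mathcal H$ and $\lambda\in\mathbb R^S$ we have $\langle\lambda,f\rangle:=\sum_x\lambda(x)f(x)=\mathcal E(G\lambda,f)$.

The first lemma is the majorizing measure theorem combined with the tail bound of generic chaining (Talagrand (2014), theorems 2.4.1 and 2.2.27).

**Lemma 3.1.** *If a random element $Z$ of $\mathcal H$ satisfies $\mathrm E\,e^{\langle\lambda,Z\rangle}\le e^{\gamma^2\langle\lambda,G\lambda\rangle}$ for all $\lambda$, then*

$$\mathrm P\big(\|Z\|>C\gamma\sqrt{M^2+Rz}\big)\le Ce^{-z},\qquad z\ge1.$$

We now consider a pair of free fields in polar coordinates. It is well known that, given the modulus, the angles form an XY model (see for instance Aru, Garban and Sepúlveda (2022)). We approximate them by a free field that is exactly independent of the modulus.

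**Lemma 3.2.** *Let $a>0$, let $\alpha,\beta$ be independent free fields, and put*

$$\rho=\sqrt{(a+\alpha)^2+\beta^2},\qquad\kappa=(\rho-a)^2.$$

*One can construct a free field $g$ and a random element $D$ of $\mathcal H$ with the following properties.*

*(a) The field $g$ is independent of $\rho$.*

*(b) For every $\lambda$,*

$$\mathrm E\big(e^{\langle\lambda,D\rangle}\mid\rho\big)\le\exp\Big(C\sum_{e=\{x,y\}}c_e(\nabla_eG\lambda)^2\big(\kappa(x)+\kappa(y)\big)\Big).$$

*(c) If $z\ge1$ and $v=M^2+Rz\le ca^2$, then with probability at least $1-Ce^{-z}$,*

$$|a(\beta-g)-D|\le C\big(\alpha^2+\beta^2+v^{3/2}/a\big)\quad\text{on }S.$$

**Proof.** Write $a+\alpha+i\beta=\rho e^{i\theta}$ with $\theta\in(-\pi,\pi]^S$, so that $\theta(o)=0$. Put $m_e=\rho(x)\rho(y)/a^2$ for $e=\{x,y\}$. Since

$$\mathcal E(\alpha,\alpha)+\mathcal E(\beta,\beta)=\sum_ec_e\big[(\nabla_e\rho)^2+2a^2m_e(1-\cos\nabla_e\theta)\big],$$

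the conditional density of $\theta$ given $\rho$ is proportional to $\exp(-a^2\sum_ec_em_e(1-\cos\nabla_e\theta))$.

If $\|\rho-a\|>a/10$, let $g$ be an independent free field and $D=0$. From now on we condition on a value of $\rho$ with $\|\rho-a\|\le a/10$, so that $0.81\le m_e\le1.21$.

*A log-concave replacement.* Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(y)=\cos(|y|\wedge1)$. Let $\nu$ be the law on $\mathcal H$ with density proportional to $e^{-H}$, where

$$H(h)=a^2\sum_ec_em_e\Psi(\nabla_eh/a).$$

The function $H$ is even, and its Hessian lies between $0.4\,\mathcal E$ and $1.21\,\mathcal E$. By the Bakry–Émery criterion and Herbst's argument (Ledoux (2001), section 5.1),

$$\int e^{f}\,d\nu\le e^{2\gamma^2}\quad\text{for every odd $\gamma$-Lipschitz }f:\mathcal H\to\mathbb R.\tag{10}$$

Applying this to linear functions and using lemma 3.1, we get

$$\nu\big(\|h\|>C\sqrt{M^2+Rz}\big)\le Ce^{-z},\qquad z\ge1.\tag{11}$$

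On the set $\{\|h\|\le a/2\}$, the densities of $\nu$ and of $a\theta$ are proportional. A maximal coupling therefore gives $h_0$ with law $\nu$ such that

$$\mathrm P(h_0\ne a\theta\mid\rho)\le\mathrm P(\|\theta\|>\tfrac12\mid\rho)+\nu(\|h\|>a/2).\tag{12}$$

*The field $g$.* We use the standard synchronous coupling of Langevin diffusions. Extend $h_0$ to a stationary solution $(h_t)_{t\le0}$ of

$$dh_t=-\operatorname{grad}H(h_t)\,dt+\sqrt2\,d\mathcal W_t,$$

where $\mathcal W$ is a standard Brownian motion in $\mathcal H$. Set $g=\sqrt2\int_{-\infty}^0e^t\,d\mathcal W_t$. This is a free field for every value of $\rho$, which proves (a). Integrating $d(e^th_t)$ gives

$$h_0-g=\int_{-\infty}^0e^t\big(f_1(h_t)+f_2(h_t)\big)\,dt,\tag{13}$$

where, with $Q(y)=y-a\Psi'(y/a)$, the maps $f_1,f_2:\mathcal H\to\mathcal H$ are defined by

$$\mathcal E(k,f_1(h))=\sum_ec_e(1-m_e)\nabla_ek\,\nabla_eh,\qquad\mathcal E(k,f_2(h))=\sum_ec_em_e\nabla_ek\;Q(\nabla_eh).$$

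*The linear term.* Put $D=a\int_{-\infty}^0e^tf_1(h_t)\,dt$. The linear function $h\mapsto a\langle\lambda,f_1(h)\rangle$ has squared Lipschitz constant at most $\sum_ec_e(\nabla_eG\lambda)^2a^2(1-m_e)^2$. Moreover $a^2(1-m_e)^2\le C(\kappa(x)+\kappa(y))$. So (b) follows from (10), stationarity, and Jensen's inequality for the probability measure $e^t\,dt$ on $(-\infty,0]$.

*The nonlinear term.* The function $Q$ is odd and $0\le Q'(y)\le y^2/(2a^2)$. Let $f_{2,r}$ be defined like $f_2$, with the argument of $Q$ truncated to $[-2r,2r]$. Then $f_{2,r}=f_2$ on $\{\|h\|\le r\}$. The function $\langle\lambda,f_{2,r}(\cdot)\rangle$ is odd, with Lipschitz constant at most $Cr^2a^{-2}\langle\lambda,G\lambda\rangle^{1/2}$. Taking $r=C\sqrt{M^2+Rz}$ and using (10), (11) and lemma 3.1, we obtain

$$\nu\big(\|f_2\|>Ca^{-2}(M^2+Rz)^{3/2}\big)\le Ce^{-z}\qquad\text{for all }z\ge1.$$

Hence the $L^p(\nu)$-norm of $\|f_2\|$ is at most $Ca^{-2}(M^2+Rp)^{3/2}$ for all $p\ge1$. Minkowski's inequality and Markov's inequality with $p=z$ show that, with probability at least $1-e^{-z}$,

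$$\Big\|a\int_{-\infty}^0e^tf_2(h_t)\,dt\Big\|\le Cv^{3/2}/a.\tag{14}$$

Finally, remove the conditioning and let $v\le ca^2$ with $c$ small. With probability at least $1-Ce^{-z}$ we have $\|\alpha\|,\|\beta\|\le a/20$. On this event $\|\rho-a\|\le a/10$ and $\|\theta\|\le\frac12$, and $\theta=\arctan(\beta/(a+\alpha))$ satisfies $|a\beta-a^2\theta|\le C(\alpha^2+\beta^2)$. By (11) and (12) we may also assume that $h_0=a\theta$. Now (c) follows from (13) and (14). □

## 4 Approximation at inverse local times

**Theorem 4.1.** *For every $J$, the process $Y$ under $\mathrm P_o$ can be coupled with a Brownian motion $B$ in $C(S)$, with $B(1)\overset d=\sqrt2\varphi$, so that*

$$\sup_{u\le U}\|Y(u)-u-B(u)\|\preceq w.$$

*The implied constant is universal.*

**Proof.** Until step 5 we assume that $S$ is finite. For a dyadic interval $I$ put $a_I=\sqrt{2|I|}$, and write $Y(I)$ and $B(I)$ for increments over $I$.

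*Step 1: the construction.* We move from left to right. At each stage we keep a collection of *active* dyadic intervals $K$, each carrying a field $\varphi_K$, and a *reserve* of further fields. Initially no interval is active, and the reserve consists of $J+1$ independent free fields, independent of $Y$. There are two operations.

*Reading.* Let $K$ be the next interval of length $R$. Remove the most recently stored field $\psi$ from the reserve. By (4) we can sample a free field $\varphi_K$, conditionally on $Y(K)+\frac12\psi^2$, such that

$$Y(K)+\tfrac12\psi^2=\tfrac12(a_K+\varphi_K)^2.$$

Declare $K$ active.

*Merging.* As soon as both halves of a dyadic interval $I$ are active, put

$$\alpha_I=\frac{\varphi_{I'}+\varphi_{I''}}{\sqrt2},\qquad\beta_I=\frac{\varphi_{I'}-\varphi_{I''}}{\sqrt2}.$$

Apply lemma 3.2 with $a=a_I$ to obtain $\rho_I,\kappa_I,g_I,D_I$. Then sample $(\varphi_I,\psi_I,g_I^*,D_I^*)$ afresh from the conditional law of $(\alpha_I,\beta_I,g_I,D_I)$ given $\rho_I$. Thus

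$$(a_{I'}+\varphi_{I'})^2+(a_{I''}+\varphi_{I''})^2=(a_I+\alpha_I)^2+\beta_I^2=\rho_I^2=(a_I+\varphi_I)^2+\psi_I^2.\tag{15}$$

Make $I$ active in place of its halves, and add $\psi_I$ to the reserve.

The active and reserve fields always number $J+1$ together. At most $J$ intervals are active before a reading, so the reserve is never empty when it is needed.

We claim that after every operation, *the active fields, the reserve fields and the $g_I$ produced so far are independent free fields, independent of the unread increments of $Y$.* Reading clearly preserves this. In a merger, $(\alpha_I,\beta_I)$ is a pair of independent free fields, independent of the other variables listed. The pair $(\varphi_I,\psi_I)$ has the same law. It is a function of $\rho_I$ and new randomness, so it is independent of $g_I$ by lemma 3.2(a). This proves the claim.

The $g_I^*$ also form an independent family of free fields. Indeed, given everything generated before the resampling at $I$, the field $g_I^*$ is a free field, again by lemma 3.2(a).

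At the end only $[0,U]$ is active. Define

$$B([0,U])=a_{[0,U]}\varphi_{[0,U]},\qquad B(I')=\tfrac12\big(B(I)+a_Ig_I\big),\qquad B(I'')=\tfrac12\big(B(I)-a_Ig_I\big).$$

By the claim, this is Lévy's construction of the required Brownian motion at the multiples of $R$. We complete it with independent Brownian bridges. The construction does not depend on $z$.

*Step 2: an identity for the error.* Let $t$ be a multiple of $R$, and stop when $[0,t]$ has been read and all possible mergers have been made. The active intervals are then the maximal dyadic intervals in $[0,t]$. By (15) and the reading rule,

$$Y(t)+\tfrac12\sum_{\text{initial reserve}}\psi^2=\tfrac12\sum_{K\text{ active}}(a_K+\varphi_K)^2+\tfrac12\sum_{\text{current reserve}}\psi^2.$$

Put $E_K=a_K\varphi_K-B(K)$. Expanding the squares and applying (8) to the initial and the current fields, we find that w.h.p., for all such $t$,

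$$\Big\|Y(t)-t-B(t)-\sum_{K\text{ active}}E_K\Big\|\le Cw.\tag{16}$$

Define

$$r_I=a_I(\alpha_I-\varphi_I)=\tfrac12\big(\varphi_I^2+\psi_I^2-\alpha_I^2-\beta_I^2\big),\qquad d_I=a_I(\beta_I-g_I),$$

where the second expression for $r_I$ comes from (15). Since $a_{I'}\varphi_{I'}=\frac12a_I(\alpha_I+\beta_I)$, and similarly for $I''$, we have

$$E_{[0,U]}=0,\qquad E_{I'}=\tfrac12(E_I+r_I+d_I),\qquad E_{I''}=\tfrac12(E_I+r_I-d_I).$$

So $E_K=\sum_{I\supsetneq K}(|K|/|I|)(r_I\pm d_I)$. The active intervals do not overlap, and their strict ancestors belong to $\mathcal I(t)$. Therefore

$$\sum_{K\text{ active}}E_K=\sum_{I\in\mathcal I(t)}(p_Ir_I+q_Id_I),\tag{17}$$

with deterministic coefficients $p_I,q_I\in[-1,1]$ depending on $t$.

*Step 3: sums of squares along a branch.* Fix $z$. Let $\ell$ be the smallest number $2^jR$ with $\ell\ge C_0w$, where $C_0$ is a large constant. By the definition of $\preceq$ we may assume that $\ell\le U$. We restrict $t$ to multiples of $\ell$, so that all $I\in\mathcal I(t)$ have length at least $2\ell$.

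All of $\alpha_I,\beta_I,\varphi_I,\psi_I$ are free fields, so w.h.p. their norms are at most $C\sqrt w$ for all $I$. Since $\kappa_I\le\alpha_I^2+\beta_I^2$, lemma 3.2(b) and lemma 3.1, applied conditionally on $\rho_I$, give $\|D_I\|\le Cw$ w.h.p. Lemma 3.2(c), with $z+J$ in place of $z$, shows that w.h.p., for all $I$ with $|I|\ge2\ell$,

$$|d_I-D_I|\le C\big(\alpha_I^2+\beta_I^2+w^{3/2}/a_I\big).\tag{18}$$

The same reasoning applies to the resampled variables. Hence w.h.p., for these $I$,

$$\|r_I\|+\|d_I\|+a_I\|\psi_I-g_I^*\|\le Cw.\tag{19}$$

Summing (19) over $\mathcal I(t)$ would lose a factor $J$. We use it instead to obtain the pointwise recursion

$$\max\big(|\varphi_{I'}|,|\varphi_{I''}|\big)\le\frac{|\alpha_I|+|\beta_I|}{\sqrt2}\le\frac{|\varphi_I|+|g_I|+Cw/a_I}{\sqrt2}.$$

Take the $\ell^2$-norm along $\mathcal I(t)$ and use $1/\sqrt2<1$. Together with the bound for $\psi_I$ in (19), this gives

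$$\sum_{I\in\mathcal I(t)}\big(\varphi_I^2+\varphi_{I'}^2+\varphi_{I''}^2+\psi_I^2\big)\le C\varphi_{[0,U]}^2+C\sum_{I\in\mathcal I(t)}\Big(g_I^2+(g_I^*)^2+\frac{w^2}{a_I^2}\Big).$$

The last terms sum geometrically to at most $Cw^2/\ell\le Cw$. The others are controlled by (8), applied separately to the $g_I$ and the $g_I^*$. As $\alpha_I^2+\beta_I^2=\varphi_{I'}^2+\varphi_{I''}^2$, we conclude from this and (18) that w.h.p., for all $t$ under consideration,

$$\Big\|\sum_{I\in\mathcal I(t)}\big(\kappa_I+|r_I|+|d_I-D_I|\big)\Big\|\le C_1w.\tag{20}$$

*Step 4: the martingale term.* It remains to bound $\sum_{I\in\mathcal I(t)}q_ID_I$. We run through $\mathcal I(t)$ from the largest interval to the smallest, using the increasing σ-fields

$$\mathcal F_I=\sigma(\rho_K:K\supseteq I)\vee\sigma(D_K:K\supsetneq I).$$

The variables attached to strict ancestors of $I$ are functions of $\rho_I$, of the other fields present at the merger of $I$, of the unread increments, and of randomness used later. Apart from $\rho_I$, these are jointly independent of $(\alpha_I,\beta_I,g_I,D_I)$. So the conditional law of $D_I$ given $\mathcal F_I$ is its conditional law given $\rho_I$.

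Let $\chi_I$ be the indicator of the $\mathcal F_I$-measurable event $\{\|\sum_{K\supseteq I}\kappa_K\|\le C_1w\}$, and put $Z=\sum_{I\in\mathcal I(t)}\chi_Iq_ID_I$. Successive conditioning and lemma 3.2(b) give

$$\mathrm E\exp\Big(\langle\lambda,Z\rangle-C\sum_{e=\{x,y\}}c_e(\nabla_eG\lambda)^2\sum_{I\in\mathcal I(t)}\chi_I\big(\kappa_I(x)+\kappa_I(y)\big)\Big)\le1.$$

We always have $\sum_{I\in\mathcal I(t)}\chi_I\kappa_I\le C_1w$. It follows that $\mathrm E\,e^{\langle\lambda,Z\rangle}\le e^{Cw\langle\lambda,G\lambda\rangle}$, and lemma 3.1 yields $\|Z\|\le Cw$ w.h.p., simultaneously in $t$. On the event (20) all the $\chi_I$ equal 1.

By (16), (17) and (20) we now have $\|Y(t)-t-B(t)\|\le Cw$ w.h.p. at all multiples of $\ell$. Since $Y$ is nondecreasing and $\ell\le2C_0w$, (9) extends this to all $t\le U$.

*Step 5: general $S$.* So far $M$ and $R$ have been used only as upper bounds. The result therefore holds, with the same $M$, $R$ and constants, on each member of an increasing sequence of finite sets $V_m\ni o$ with dense union in $S$. Extend each of these couplings to a coupling of $Y$ and $B$ on a countable dense set of times, including $U$, and on $\bigcup_mV_m$.

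The marginals are fixed, so a subsequence converges weakly in the product topology. For fixed $k$, the event that the error exceeds $Cw$ somewhere on $V_k$ is open, so its probability bound passes to the limit. Let $k\to\infty$ and use continuity in space and right-continuity in time. □

## 5 Changing the clock

We first show that an independent time change of a Brownian motion can be undone without losing accuracy.

**Lemma 5.1.** *Let $B$ be an admissible Brownian motion, independent of a σ-field $\mathcal G$. Let $N$ be a $\mathcal G$-measurable nondecreasing process with $N(0)=0$. Suppose that*

$$\sup_{t\le U}|N(t)-t-\eta(t)|\preceq w$$

*for a real Brownian motion $\eta$ with $\operatorname{Var}\eta(1)\le CR$. Then from $B$, $N$ and new randomness one can construct a copy $\tilde B$ of $B$, independent of $\mathcal G$, such that*

$$\sup_{t\le U}\|B(N(t))-\tilde B(t)\|\preceq w.$$

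**Proof.** For a dyadic interval $I$ with $|I|\ge2R$, let $p,q$ be the increments of $N$ over $I',I''$, and let $B',B''$ be the corresponding increments of $B\circ N$. Put

$$\zeta_I=\sqrt{\frac{pq}{p+q}}\Big(\frac{B'}p-\frac{B''}q\Big),\qquad\zeta_*=\frac{B(N(U))}{\sqrt{N(U)}}.$$

If a denominator vanishes, use an independent copy of $B(1)$ instead. Given $\mathcal G$, these variables are independent copies of $B(1)$, being integrals of orthonormal functions with respect to $B$. Let $\tilde B$ be the Brownian motion with these Haar coefficients, completed by independent bridges. It is independent of $\mathcal G$.

Choose $\ell$ as in step 3 above. Let $\omega_I$ be the oscillation of $N(t)-t$ on $I$, and let $\sqrt{|I|}\,y_I$ be that of $\eta$. W.h.p., $\omega_I\le\sqrt{|I|}\,y_I+Cw$ and $y_I\le C\sqrt w$ for all $I$. If $C_0$ is large, this implies

$$\omega_I\le|I|/4\qquad\text{whenever }|I|\ge\ell.\tag{21}$$

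Let $t$ be a multiple of $\ell$. From $y_I\le(y_{I'}+y_{I''})/\sqrt2$ we get $\sum_{I\in\mathcal I(t)}y_I^2\le C\sum_Ky_K^2$, where $K$ runs over those halves of members of $\mathcal I(t)$ that are not themselves in $\mathcal I(t)$. These are at most $J+1$ non-overlapping intervals. The $y_K$ are therefore independent, with Gaussian tails of scale $C\sqrt R$. Hence w.h.p., for all such $t$,

$$\frac{\omega_{[0,U]}^2}{U}+\sum_{I\in\mathcal I(t)}\frac{\omega_I^2}{|I|}\le Cw.\tag{22}$$

Now condition on $\mathcal G$ and assume (21) and (22). The Haar expansion reads

$$B(N(t))=\frac{N(t)}{\sqrt{N(U)}}\,\zeta_*+\sum_{I\in\mathcal I(t)}\Lambda_I\zeta_I.$$

For $I=[t_1,t_2]$, the coefficient $\Lambda_I$ is $\sqrt{pq/(p+q)}$ multiplied by $(N(t)-N(t_1))/p$ if $t\in I'$, and by $(N(t_2)-N(t))/q$ otherwise. The expansion of $\tilde B(t)$ is the same, with $N$ replaced by the identity in the coefficients.

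By (21), $p$ and $q$ lie in $[|I|/4,3|I|/4]$. So the two coefficients of $\zeta_I$ differ by at most $C\omega_I/\sqrt{|I|}$, and those of $\zeta_*$ by at most $C\omega_{[0,U]}/\sqrt U$. By (22), $B(N(t))-\tilde B(t)$ is conditionally distributed as $\gamma B(1)$ with $\gamma^2\le Cw$. Its norm is therefore at most $Cw$ w.h.p., for all multiples $t$ of $\ell$. Between consecutive multiples, $N$ increases by at most $2\ell$, and (9) completes the proof. □

In the next lemma we split the Brownian motion into a multiple of the fluctuation of the clock and an independent remainder. Merlevède and Rio (2015) use this device in the scalar case.

**Lemma 5.2.** *Suppose that under $\mathrm P_o$ we have $\mathrm E\,\tau(u)=u$ and $\operatorname{Var}\tau(u)\le CRu$, and that there is a coupling with a centered Brownian motion $(B,\xi)$ in $C(S)\times\mathbb R$ such that*

$$\sup_{u\le2U}\Big(\|Y(u)-u-B(u)\|+|\tau(u)-u-\xi(u)|\Big)\preceq w,\tag{23}$$

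*where $B-\xi$ is admissible and $\operatorname{Var}\xi(1)\le CR$. Let $X$ have an initial law for which*

$$\mathrm P\big(T_o+\|L_{T_o}\|>C(M^2+Rz)\big)\le Ce^{-z},\qquad z\ge1.\tag{24}$$

*Then $X$ can be coupled with a copy $\Gamma$ of $B-\xi$, independent of $X_0$, so that*

$$\mathrm P\Big(\sup_{t\le U/2}\|L_t-t-\Gamma_t\|>Cw\Big)\le e^{-z}\qquad\text{for all }z\ge1.$$

**Proof.** First let $X_0=o$, and let $z$ be such that $Cw\le U$ for a sufficiently large $C$. Put $Z=B-\xi$, $\gamma^2=\operatorname{Var}\xi(1)$ and

$$N(t)=\inf\{u:u+\xi(u)>t\}.$$

We claim that there is a copy $\Gamma$ of $Z$ with

$$\sup_{t\le U}\|Z(N(t))-\Gamma_t\|\preceq w.\tag{25}$$

This is trivial if $\gamma=0$. Otherwise write $Z=f\xi+Z^\perp$, where $f\in C(S)$ and $Z^\perp$ is independent of $\xi$. Then $\|f\|\le C\sqrt R/\gamma$, and $Z^\perp$ is admissible by Jensen's inequality.

The process $N(\gamma^2t)/\gamma^2$ is the inverse Gaussian subordinator with mean and variance $t$. By (7) we can construct, from $\xi$ and new randomness, a copy $\eta$ of $\xi$ such that w.h.p.

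$$\sup_{t\le U}|N(t)-t-\eta(t)|\le C\gamma^2\big(\log(2+U/\gamma^2)+z\big)\le C\gamma\sqrt R\,(J+z).$$

The last inequality uses $\gamma^2\le CR$. This bound is at most $Cw$, and remains so after multiplication by $\|f\|$. Lemma 5.1, with $\mathcal G=\sigma(\xi,\eta)$, approximates $Z^\perp\circ N$ by a copy $\tilde Z$ of $Z^\perp$ that is independent of $\eta$. Since $\xi(N(t))=t-N(t)$, the process $\Gamma=-f\eta+\tilde Z$ satisfies (25), and it has the law of $Z$.

W.h.p. $N(U)\le2U$. Substituting $u=N(t)$ in (23) and using (25), we find a number $\varepsilon=Cw$ such that w.h.p., for all $t\le U$,

$$|\tau(N(t))-t|\le\varepsilon,\qquad\|L_{\tau(N(t))}-t-\Gamma_t\|\le\varepsilon.$$

For $t\le U/2$ we then have $\tau(N((t-\varepsilon)^+))\le t\le\tau(N(t+\varepsilon))$. Monotonicity of $L$ and (9) give $\|L_t-t-\Gamma_t\|\le Cw$.

For the remaining values of $z$ we have $U\le Cw$, and every coupling satisfies the bound. Indeed, the subordinator $\tau$ obeys $\mathrm E\,e^{-\lambda\tau(u)}\le e^{-\lambda u+C\lambda^2Ru}$ for $\lambda>0$. So $\tau(u)\ge U$ w.h.p. for $u=2U+CRz$. By (5), $\|L_U\|\le\|Y(u)\|\le Cw$ w.h.p., and by (9) also $\sup_{t\le U}\|\Gamma_t\|\le Cw$.

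For a general initial law, construct $\Gamma$ from $X(T_o+\cdot)$. It is independent of $X_0$ by the strong Markov property. The additional error is at most $T_o+\|L_{T_o}\|$ plus the oscillation of $\Gamma$ over intervals of length $T_o$. By (24) and (9) this is at most $Cw$ w.h.p. Finally, increasing $C$ turns the probability bound $Ce^{-z}$ into $e^{-z}$. □

From now on, $\Delta_T=\sup_{t\le T}\|L_t-t-\Gamma_t\|$.

**Lemma 5.3.** *Let $X$ be stationary. Suppose that for each $T$ it can be coupled with $\Gamma$, independent of $X_0$, so that*

$$\mathrm P\big(\Delta_T>C_1+C_2(\log(2+T/R)+z)\big)\le e^{-z},\qquad z\ge1.$$

*Then there is a single coupling with $\limsup_{T\to\infty}\Delta_T/\log T\le4C_2$ almost surely.*

**Proof.** Cut the time axis into consecutive blocks of length $R\exp(2^k)$, $k\ge1$. On each block, sample the increments of $\Gamma$ from their conditional law given that piece of $X$. By the Markov property they depend on the earlier blocks only through the initial state of the block, of which they are independent. The concatenation is therefore a Brownian motion.

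By the Borel–Cantelli lemma, the error on block $k$ is eventually at most $C_1+C_2(2^k+k+1)$. If $T$ lies in block $k$, then $\Delta_T\le C_22^{k+1}+O(k^2)$, while $\log(T/R)\ge2^{k-1}$. □

## 6 Strong approximation of local time

We can now prove the main result.

**Theorem 6.1.** *Assume (A1)–(A3) in the compact case. There are universal constants $c,C>0$ such that the following hold.*

*(i) For every initial law and every $T>0$ there is a coupling of $X$ and $\Gamma$ with*

$$\mathrm P\Big(\Delta_T>C\big(M^2+R\log(2+T/R)+Rz\big)\Big)\le e^{-z},\qquad z\ge1.$$

*(ii) For every $T>0$ and every coupling,*

$$\mathrm E\,\Delta_T\ge c\min\big\{T,\ M^2+R\log(2+T/R)\big\}.$$

*(iii) If $X$ is stationary, there is a coupling with $\limsup\Delta_T/\log T\le CR$ almost surely. Every coupling has $\liminf\Delta_T/\log T\ge cR$ almost surely.*

**Proof.** Choose the smallest $J\ge0$ with $U\ge2T$. By (2), $\tau(u)=\int Y(u)\,d\mu$, which has mean $u$ and variance at most $2Ru$. Theorem 4.1, applied with $J+1$, gives (23) with $\xi=\int B\,d\mu$. Since $T_o\le\|L_{T_o}\|$, condition (24) follows from (6). So lemma 5.2 proves (i), and lemma 5.3 proves the first part of (iii).

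The lower bounds use only the monotonicity of local time, in the manner of the Erdős–Rényi law for increments. In any coupling, for $t+h\le T$,

$$\Gamma_t(x)-\Gamma_{t+h}(x)-h\le2\Delta_T.\tag{26}$$

As $\varphi(o)=0$, we have $\mathrm E\sup_x\Gamma_1(x)=\sqrt2\,\mathrm E\sup_x\varphi(x)\ge M/\sqrt2$. Also $\operatorname{Var}(\Gamma_1(x)-\Gamma_1(o))=2G(x,x)$, so some point has $\operatorname{Var}\Gamma_1(x)\ge R/2$.

Let $m$ be the minimum in (ii). Put $h=\delta m$ with $\delta\le\frac14$, and $n=\lfloor T/h\rfloor\ge2T/m$. Maximizing (26) over $x$ and over $n$ consecutive intervals of length $h$ gives

$$2\,\mathrm E\,\Delta_T\ge c\sqrt{h\,(M^2+R\log n)}-h.$$

Since $2+T/R\le(T/m)(2+m/R)$ and $R\log(2+m/R)\le R\log2+m/2$, we have

$$m\le M^2+R\log(2T/m)+m/2.$$

Thus $M^2+R\log n\ge m/2$, and $2\,\mathrm E\,\Delta_T\ge(c\sqrt{\delta/2}-\delta)m$. A small universal $\delta$ proves (ii).

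Finally, fix $x$ with $v=\operatorname{Var}\Gamma_1(x)>0$ and take $h=\frac14v\log T$. For large $T$, with probability at least $1-\exp(-T^{1/3})$, one of the $\lfloor T/h\rfloor$ consecutive increments of $-\Gamma(x)$ exceeds $\sqrt{hv\log T}=2h$. By (26) and the Borel–Cantelli lemma along the integers,

$$\liminf_{T\to\infty}\Delta_T/\log T\ge v/8\quad\text{almost surely}.\tag{27}$$

Choosing $v\ge R/2$ completes the proof. □

For the diffusion on the line we must also account for the time spent outside $S$. The following characterization is classical, and we include its short proof.

**Lemma 6.2.** *For the diffusion (1) and any $x\in\mathbb R$, the following are equivalent: condition (3); $T_x$ has an exponential moment under $\mathrm P_\mu$; the inverse local time at $x$ has an exponential moment under $\mathrm P_x$.*

**Proof.** Let $\Pi$ be the Lévy measure of the inverse local time. The occupation measure of the excursion law is $\mu$, so the Markov property gives $\Pi(t,\infty)\,dt=\mathrm P_\mu(T_x\in dt)$. Hence the last two statements are equivalent.

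Let $G_x$ be the operator on $L^2((x,\infty),\mu)$ with kernel $s(y\wedge y')-s(x)$. Kac's moment formula reads

$$\int_x^\infty\mathrm E_yT_x^k\,\mu(dy)=k!\int_x^\infty G_x^k1\,d\mu.$$

Put $\vartheta(y)=(s(y)-s(x))(1-F(y))$. By the Hardy inequality of Muckenhoupt (1972), $G_x$ has norm at most $4\sup_{y>x}\vartheta(y)$. Conversely, restricting all variables of integration to $(y,\infty)$ gives $\int_x^\infty G_x^k1\,d\mu\ge(1-F(y))\vartheta(y)^k$. So the right half-line contributes a finite exponential moment if and only if $\vartheta$ is bounded there. The left half-line is treated in the same way. □

**Theorem 6.3.** *Let $X$ be the stationary solution of (1), under the ergodicity assumptions of section 2.*

*(i) Suppose that (3) holds and let $S=[-A,A]$. There is a constant $C$, depending on $b$, $\sigma$ and $A$, such that for every $T\ge2$ some coupling satisfies*

$$\mathrm P\big(\Delta_T>C(\log T+z)\big)\le e^{-z},\qquad z\ge1.$$

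*There is also a coupling with $\Delta_T=O(\log T)$ almost surely. Every coupling has $\liminf\Delta_T/\log T>0$ almost surely.*

*(ii) Conversely, suppose that for one point $x$ there is a coupling with a centered real Brownian motion $\eta$, of any variance, such that $L_t(x)-t-\eta(t)=O(\log t)$ almost surely. Then (3) holds.*

**Proof.** (i) In this proof constants may depend on $b$, $\sigma$ and $A$. We verify the hypotheses of lemma 5.2. Under $\mathrm P_0$, the variable $\tau(u)$ has mean $u$ and variance $2u\iint G\,d\mu\,d\mu$, which is finite by (3). Condition (24) follows from lemma 6.2 and from (6), applied when $X$ enters $S$.

To prove (23), let $\Theta_+(v)$ be the time spent above $A$ until the local time at $A$ exceeds $v$. Define $\Theta_-$ similarly below $-A$. By Itô's excursion theory, the excursions above $A$ form a Poisson point process that is independent of the path with these excursions removed, and likewise below $-A$. So $\Theta_+$, $\Theta_-$ and the restriction of $Y$ to $S$ are independent, and

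$$\tau(u)=\int_SY(u)\,d\mu+\Theta_+(Y(u,A))+\Theta_-(Y(u,-A)).$$

The subordinators $\Theta_\pm$ have exponential moments by lemma 6.2. Their means per unit time are $m_+=1-F(A)$ and $m_-=F(-A)$. Their variances per unit time are $2\int_A^\infty(1-F)^2\,ds$ and $2\int_{-\infty}^{-A}F^2\,ds$.

Construct $B$ from $Y$ on $[0,2U]$ by theorem 4.1. Independently, use (7) to approximate $\Theta_\pm(v)-m_\pm v$ on $[0,5U]$ by Brownian motions $\eta_\pm$. By (5), $\|Y(2U)\|\le5U$ w.h.p. when $Cw\le U$.

Apply lemma 5.1 on $[0,2U]$ to $\eta_+$, with clock $N=Y(\cdot,A)$ and $\mathcal G=\sigma(Y,B,\eta_-)$. The hypothesis on the clock holds with $\eta=B(\cdot,A)$. Call the result $\tilde\eta_+$. Apply the lemma again to $\eta_-$, with clock $Y(\cdot,-A)$ and $\mathcal G=\sigma(Y,B,\tilde\eta_+)$, to obtain $\tilde\eta_-$. Then $B,\tilde\eta_+,\tilde\eta_-$ are independent, and (23) holds with

$$\xi=\int_SB\,d\mu+m_+B(\cdot,A)+m_-B(\cdot,-A)+\tilde\eta_++\tilde\eta_-.$$

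The free field has independent increments in space, and $\int_A^\infty(\varphi-\varphi(A))\,d\mu$ has variance $\int_A^\infty(1-F)^2\,ds$, with a similar formula on the left. So $(B(1),\xi(1))$ has the law of $\sqrt2(\varphi,\int_{\mathbb R}\varphi\,d\mu)$, and $B-\xi$ has the law of $\Gamma$. Lemmas 5.2 and 5.3 give the upper bounds. The proof of (27) applies unchanged and gives the lower bound.

(ii) If $[t',t]$ is an excursion interval away from $x$, then $L(x)$ is constant on it. Hence

$$t-t'\le|\eta(t)-\eta(t')|+O(\log t).$$

Almost surely, $|\eta(t)-\eta(t')|=O(\sqrt{(1+t-t')\log t})$ as $t\to\infty$, uniformly in $t'\le t$. It follows that $t-t'=O(\log t)$.

Let $\zeta_k$ be the largest jump in $(k,k+1]$ of the inverse local time at $x$. The $\zeta_k$ are i.i.d., and since $L_t(x)/t\to1$ we have $\zeta_k=O(\log k)$ almost surely. By the second Borel–Cantelli lemma, $\zeta_1$ has an exponential moment. As $\mathrm P(\zeta_1>y)=1-e^{-\Pi(y,\infty)}$, so does the inverse local time. Lemma 6.2 now gives (3). □

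## 7 Applications

### 7.1 Density estimators

Let $X$ be the stationary solution of (1), and let $K$ be an integrable kernel supported in $[-1,1]$. Consider

$$\hat\pi_{t,h}(x)=\frac1{th}\int_0^tK\Big(\frac{X_u-x}h\Big)\,du.$$

As in Van Zanten (1999), we study this estimator through the local time.

**Theorem 7.1.** *Assume (3) and let $A>0$. There is a coupling such that, almost surely,*

$$\sup_{|x|\le A}\Big|\pi_t(x)-\pi(x)-\frac1t\pi(x)\Gamma_t(x)\Big|=O\Big(\frac{\log t}t\Big)$$

*and*

$$\sup_{0<h\le1}\ \sup_{|x|\le A}\Big|\hat\pi_{t,h}(x)-\mathrm E\,\hat\pi_{t,h}(x)-\frac1t\int K(v)\,(\pi\Gamma_t)(x+hv)\,dv\Big|=O\Big(\frac{\log t}t\Big).$$

*In the first statement no coupling achieves $o(t^{-1}\log t)$.*

**Proof.** Apply theorem 6.3 on $[-A-1,A+1]$, where $\pi$ is bounded. By (2), $\hat\pi_{t,h}(x)=\int K(v)\pi_t(x+hv)\,dv$, and by stationarity its mean is the same integral with $\pi$ in place of $\pi_t$. So both suprema are bounded by a constant times $\Delta_t/t$. The last assertion follows from the lower bound in theorem 6.3, since $\pi$ is bounded away from zero on $[-A,A]$. □

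### 7.2 Reversible Markov chains

For a finite chain, let $t_{\rm hit}=\max_{x,y}\mathrm E_xT_y$ and $t_{\rm cov}=\max_x\mathrm E_x\max_yT_y$.

**Theorem 7.2.** *For every irreducible, reversible continuous-time chain on a finite set with at least two points, every initial law and every $T\ge t_{\rm cov}$,*

$$c\Big(t_{\rm cov}+t_{\rm hit}\log\frac T{t_{\rm hit}}\Big)\le\inf_{\text{couplings}}\mathrm E\,\Delta_T\le C\Big(t_{\rm cov}+t_{\rm hit}\log\frac T{t_{\rm hit}}\Big),$$

*where $c,C>0$ are universal.*

**Proof.** The commute time identity gives $G(x,x)=\mathrm E_oT_x+\mathrm E_xT_o$, so $t_{\rm hit}/2\le R\le2t_{\rm hit}$. Theorem 1.9 of Ding, Lee and Peres (2012), applied to a uniformization of the chain and combined with the majorizing measure theorem, gives $cM^2\le t_{\rm cov}\le CM^2$. Since $t_{\rm cov}+t_{\rm hit}\log(T/t_{\rm hit})\le2T$, the result follows from parts (i) and (ii) of theorem 6.1. □

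By (2), the error in this theorem can also be written as

$$\Delta_T=\sup_{t\le T}\ \sup_{\int|f|\,d\mu\le1}\Big|\int_0^tf(X_u)\,du-t\int f\,d\mu-\int f\,\Gamma_t\,d\mu\Big|.$$

Theorem 7.2 therefore gives the exact order of the best simultaneous Brownian approximation of all these additive functionals of the chain.
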